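# A Subsequence Proof That Data-Dependent $k_n$-NN and Kernel Estimators Are Consistent for Arbitrary Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kulkarni, Posner, and Sandilya constructed nearest neighbor and kernel estimators that are consistent for any continuous regression function along any totally bounded process. We give a shorter proof of their theorem. If the risk did not vanish, the samples at which it stays large would contain a convergent subsequence. The terms of that subsequence supply one another with many close neighbors, and continuity at the limit forces the risk to zero. This one step replaces both the counting argument and the uniform continuity argument of the original proof.**

***Index Terms*—Arbitrary sampling, consistency, kernel regression, nearest neighbor regression, sequential compactness.**

## I. INTRODUCTION

Suppose that samples $X_1, X_2, \ldots$ arrive in a metric space, with no assumption of independence, stationarity, or ergodicity. Each sample carries a noisy label $Y_i$ whose conditional mean is $m(X_i)$. At time $n$ the task is to estimate $m(X_n)$ from $X_n$ and the first $n-1$ labeled samples.

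For independent and identically distributed data, the consistency of local averages is classical; see Cover and Hart [2] and Stone [9], as well as [6] for local choices of the number of neighbors and [5] for recent results in metric spaces. For arbitrary samples in a compact set, Kulkarni and Posner [7] used covering numbers to bound the time-averaged risk. Later work on online nearest neighbor classification [1], [3] allows discontinuous targets but restricts the process. The result considered here is due to Kulkarni, Posner, and Sandilya [8]. It says that if $m$ is continuous and the number of neighbors, or the bandwidth, is suitably chosen from the samples, then the risk at time $n$ tends to zero for every totally bounded process.

The proof in [8], the simplest known to us, has two parts for each estimator. The first uses uniform continuity of $m$ on the closure of the sample path to show that many close neighbors suffice. The second shows that such neighbors are eventually available, by covering the path with small balls and counting visits to balls that hold few earlier samples.

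In this correspondence, we replace both parts by a single look at a convergent subsequence. The estimators and the consistency statements are those of [8], and the bias–variance inequality we start from is standard [8], [9]. The idea of letting the neighbors converge to one point and using continuity there goes back to [2], where that point is the query. Here it is a limit of queries at which the estimator is supposed to fail, and those same queries supply the close neighbors. Section II fixes the setting, Sections III and IV treat the two estimators, and Section V compares the proofs.

## II. FORMULATION

The samples lie in a complete separable metric space $(\mathcal X,\rho)$, and the labels lie in a Hilbert space with norm $|\cdot|$. The process is called *totally bounded* if its set of values is totally bounded with probability one. The assumptions on the labels and their conditional distribution $F(\cdot|x)$ are those of [8].

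**(A0)** For $i\le n$, the conditional distribution of $Y_i$ given $X_1,\ldots,X_n$ and $\{Y_l : l\le n,\ l\ne i\}$ is $F(\cdot|X_i)$.

**(A1)** $M=\sup_x E[|Y|^2\mid X=x]$ is finite.

**(A2)** $m(x)=E[Y\mid X=x]$ is continuous.

Write $\omega(x,r)$ for the supremum of $|m(u)-m(v)|$ over all $u,v$ at distance at most $r$ from $x$. Then (A2) says that $\omega(x,r)\to0$ as $r\to0$, for each fixed $x$.

Both estimators have the form $\hat m_n=\sum_{i<n}W_{ni}Y_i$. The weights are nonnegative, and they and the parameters defining them are measurable functions of $X_1,\ldots,X_n$. An estimator is *consistent* if

$$R_n=E\big[\,|\hat m_n-m(X_n)|^2 \,\big|\, X_1,\ldots,X_n\big]\to0\quad\text{a.s.}$$

By (A0), the error $Z_i=Y_i-m(X_i)$ has mean zero given $X_1,\ldots,X_n$ and the other labels up to time $n$. Given $X_1,\ldots,X_n$, these errors are therefore centered and pairwise orthogonal, and by (A1) their second moments are at most $M$. So whenever the weights sum to one,

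$$
\begin{aligned}
R_n&=\sum_{i<n}W_{ni}^2\,E\big[|Z_i|^2\,\big|\,X_1,\ldots,X_n\big]+\Big|\sum_{i<n}W_{ni}\big(m(X_i)-m(X_n)\big)\Big|^2\\
&\le M\max_{i<n}W_{ni}+\max_{i:\,W_{ni}>0}|m(X_i)-m(X_n)|^2 .
\end{aligned}\tag{1}
$$

Total boundedness enters only through the Bolzano–Weierstrass property [4, Theorem 2.3.1]. If $\{x_1,x_2,\ldots\}$ is totally bounded, then every infinite set of times contains $n_1<n_2<\cdots$ such that, for some $x\in\mathcal X$,

$$\rho(x_{n_j},x)<1/j\quad\text{for all } j. \tag{2}$$

(Take nested infinite subsets $T_1\supseteq T_2\supseteq\cdots$ of the given set such that $\{x_n:n\in T_j\}$ has diameter less than $1/j$. Pick increasing $n_j\in T_j$, and let $x$ be the limit of the Cauchy sequence $x_{n_j}$.)

## III. THE DATA-DEPENDENT NEAREST NEIGHBOR ESTIMATOR

For $1\le k<n$, let $d_n(k)$ be the $k$th smallest of the distances $\rho(X_i,X_n)$, $i<n$, counted with multiplicity. The $k_n$-NN estimator gives weight $1/k_n$ to each of the $k_n$ earlier samples closest to $X_n$, with ties broken by any rule based on the samples. Put

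$$J_n=\frac1{k_n}+d_n(k_n).$$

***Theorem 1:*** Let the process be totally bounded and let (A0)–(A2) hold. Suppose that either

a) $k_n\to\infty$ and $d_n(k_n)\to0$ a.s., or

b) $k_n$ minimizes $1/k+d_n(k)$ over $1\le k<n$.

Then $J_n\to0$ and $R_n\to0$ a.s.

*Proof:* Fix a realization $x_1,x_2,\ldots$ outside the exceptional null sets, and suppose that $J_n+R_n\ge c>0$ at infinitely many times. Among these times choose $n_1<n_2<\cdots$, with limit point $x$, as in (2). Take $n=n_{2j}$ and let $j\to\infty$.

The sample $x_n$ and the $j$ earlier samples $x_{n_j},x_{n_{j+1}},\ldots,x_{n_{2j-1}}$ are all at distance less than $1/j$ from $x$, so

$$d_n(j)<2/j. \tag{3}$$

In case b) this gives $J_n\le 1/j+d_n(j)<3/j$. Thus in both cases $J_n\to0$ along these times. Since $x_n$ and its $k_n$ nearest neighbors lie within $J_n+1/j$ of $x$, inequality (1) and continuity at $x$ give

$$R_n\le MJ_n+\omega(x,\,J_n+1/j)^2\to0 .$$

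This contradicts $J_n+R_n\ge c$. □

Case a) is [8, Theorem 1]. The conclusion $J_n\to0$ in case b) is [8, Theorem 2], which involves no labels (take them all to be zero). The conclusion $R_n\to0$ in case b) is the main result of [8].

***Corollary 1:*** Under (A0)–(A2), choosing $k_n$ to minimize $1/k+d_n(k)$ makes the $k_n$-NN estimator consistent along every totally bounded process.

The same proof covers the variant in [8] that minimizes $f(1/k)+g(d_n(k))$, where $f,g\ge0$ are nondecreasing, positive on $(0,\infty)$, and tend to zero at zero. By (3), the minimum at time $n_{2j}$ is at most $f(1/j)+g(2/j)\to0$, which again forces $J_n\to0$ along these times.

## IV. THE DATA-DEPENDENT KERNEL ESTIMATOR

Let $\phi:[0,\infty)\to[0,B]$ be a kernel with $\phi\ge b>0$ on $[0,1]$ and $\phi=0$ outside $[0,K]$, where $B$ and $K$ are finite. For a bandwidth $\epsilon_n>0$, the weights are

$$W_{ni}=\frac{\phi\big(\rho(X_i,X_n)/\epsilon_n\big)}{\sum_{l<n}\phi\big(\rho(X_l,X_n)/\epsilon_n\big)},$$

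with $0/0=0$. Let $L_n(\alpha)$ count the indices $i<n$ with $\rho(X_i,X_n)<\alpha$. If $L_n(\epsilon_n)\ge1$, then the weights sum to one and none exceeds $B/(bL_n(\epsilon_n))$.

Following [8], take $\epsilon_n=\max\{\alpha_n,\beta_n\}$, where $\alpha_n\ge0$ and $0<\beta_n\to0$ a.s. With the convention $1/0=\infty$, put

$$H_n=\alpha_n+\frac1{L_n(\alpha_n)}.$$

The rule in [8, Theorem 4] chooses $\alpha_n$ to minimize this quantity. Because $L_n$ is defined by a strict inequality, the infimum is not attained, so we require only that

$$H_n\le\inf_{\alpha>0}\Big(\alpha+\frac1{L_n(\alpha)}\Big)+\eta_n,\qquad \eta_n\to0\ \text{ a.s.} \tag{4}$$

One may instead define $L_n$ with a weak inequality and take an exact minimizer over $\alpha\ge0$. The proof below applies to both conventions without change.

***Theorem 2:*** Let the process be totally bounded and let (A0)–(A2) hold. Suppose that either

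a) $\alpha_n\to0$ and $L_n(\alpha_n)\to\infty$ a.s., or

b) $\alpha_n$ satisfies (4).

Then $H_n\to0$ and $R_n\to0$ a.s.

*Proof:* Suppose that $H_n+R_n\ge c>0$ at infinitely many times, and choose $x$ and $n=n_{2j}$ from these times as before. By (3), $L_n(2/j)\ge j$, so in case b) we have $H_n\le3/j+\eta_n$. Thus in both cases $H_n\to0$ along these times. It follows that $\epsilon_n\to0$ and $L_n(\epsilon_n)\ge L_n(\alpha_n)\to\infty$. Since $x_n$ and all samples of positive weight lie within $K\epsilon_n+1/j$ of $x$, inequality (1) gives, for large $j$,

$$R_n\le\frac{MB}{b\,L_n(\epsilon_n)}+\omega(x,\,K\epsilon_n+1/j)^2\to0 .$$

This contradicts $H_n+R_n\ge c$. □

Case a) with $\alpha_n=\beta_n=\epsilon_n$ is [8, Theorem 3]. Case b) gives [8, Theorem 4] and the following statement.

***Corollary 2:*** Under (A0)–(A2), if $\alpha_n$ satisfies (4), then the kernel estimator with bandwidth $\max\{\alpha_n,\beta_n\}$ is consistent along every totally bounded process.

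This is [8, Corollary 2]. The formula printed there for $\alpha_n$ repeats the one for $k_n$, which we read as a misprint for the rule of [8, Theorem 4].

## V. REMARKS

The present proof and that of [8] share inequality (1) and the compactness of the closure of the sample path. From there, [8] needs the theorem that a continuous function on a compact set is uniformly continuous, a count of exceptional times over a finite cover at each scale, and a choice of thresholds to combine the estimates. None of these steps is needed here. Close neighbors have to be found only at the times $n_{2j}$, where (3) exhibits them, and $m$ has to be controlled only at the point $x$. The counting argument does yield something that ours does not, namely a bound on the number of times $J_n$ exceeds a given level, but the consistency theorems make no such claim.

Continuity is used only in the last display of each proof, so the argument also shows what happens without it. Let $C$ be the set of subsequential limits of the sample path, and let $\omega(x,0+)=\lim_{r\downarrow0}\omega(x,r)$. If (A2) is dropped from either theorem, then

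$$\limsup_{n\to\infty}R_n\le\sup_{x\in C}\omega(x,0+)^2\quad\text{a.s.}$$

To see this, run the same proof with any $c$ larger than the right side.

Finally, Theorems 1 and 3 of [8] are worded for an arbitrary process, but total boundedness is a standing assumption of that paper and is used in both proofs. It cannot be omitted from case a). On the real line, take $x_n=\sqrt n$ and $m(x)=\cos(\pi x^2)$, with noiseless labels $Y_n=(-1)^n$. For $k_n=\lfloor n^{1/4}\rfloor$ we have $k_n\to\infty$ and $d_n(k_n)\le k_n/\sqrt n\to0$. Yet the estimate averages a growing block of alternating signs, so it tends to zero and $R_n\to1$. The same happens for the kernel $\phi=\mathbf 1_{[0,1]}$ with $\epsilon_n=n^{-1/4}$.
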